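# Closed-form error exponents for weak multi-state signals with random durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider detection, in white Gaussian noise, of a signal that runs through a known bounded sequence of levels and holds each level for a random duration. We determine the optimal error exponent to leading order as the signal-to-noise ratio $\rho$ tends to zero, in two regimes. In the first, a duration differs from its nominal value with probability of order $\rho$. For any nominal waveform that has an autocorrelation, the exponent then depends on the waveform only through that autocorrelation. We obtain a closed form when the nominal duration is one sample, the deviations are all $+1$ or all $-1$, and the autocorrelation is two-valued. The last condition holds for all nonconstant cyclic two- and three-state signals and for all white level sequences. In the second regime, the duration law is fixed, with finite support and span one, and the levels are i.i.d., centered and of unit variance. The exponent is then almost surely $(\gamma/4+\bar d^{\,3}/(24v))\rho^2+o(\rho^2)$, where $\bar d$ and $v$ are the mean and variance of a duration and $\gamma$ is an explicit constant. The proofs show that the likelihood ratio converges to exactly solvable directed polymers.

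**Keywords.** Random durations, hidden semi-Markov processes, error exponent, Lyapunov exponent, directed polymer, KPZ equation.

## I. Introduction

A signal passes through a known list of levels, which we call its *signature*, and stays at each level for a random time. We ask how fast the probability of missing such a signal in noise can decay.

Bajović, He, Stanković, Vukobratović and Stanković [1] posed this question in the context of appliance load monitoring, where a dishwasher or washing machine has known power levels but uncertain timing. For two alternating levels they wrote the likelihood ratio as a product of random matrices and identified the error exponent through its top Lyapunov exponent. They also gave a lower bound that compares the entropy of the durations with the signal-to-noise ratio (SNR). The value of the exponent, and the case of more than two states, remained open. The same model describes channels that duplicate or delete symbols [2], including nanopore sequencers [3].

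Entropy bounds of the same kind are known for random walks on graphs [4], [5], while a closed form is available for Gauss–Markov signals [6]. Reference [7] relates the tracking of a random walk to a directed polymer and to the Kardar–Parisi–Zhang (KPZ) equation. There, every position has its own noisy sensor. In our problem a single observation sequence is shared by all timings, so the polymer environment has rank one. Reference [8] identifies this structure for the noiseless deletion channel, proves that random codes have positive rate, and compares the model numerically with a solvable polymer. Reference [9] obtains cubic information rates at high deletion probability. To our knowledge, no earlier work evaluates the exponents considered here.

**Contributions.** All our formulas are leading-order asymptotics at low SNR.

1. When timing errors occur at a rate proportional to the SNR, we reduce the problem, for every waveform with an autocorrelation, to a linear stochastic equation (Theorem 6).
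2. For unit nominal durations, one-sided unit errors and two-valued autocorrelation, we evaluate the exponent at every ratio of error rate to SNR (Theorem 7). This also gives the information rate of i.i.d. inputs on the corresponding Gaussian deletion and duplication channels (Corollary 8).
3. For every fixed finitely supported duration law of span one and almost every bounded centered i.i.d. signature, we show that the exponent is quadratic in the SNR and find the constant (Theorem 9).

We rely on the exact solutions of the O'Connell–Yor polymer [10]–[12] and of the KPZ equation [13]–[15]. For polymers in independent environments, the weak-disorder limit is due to [16] and the corresponding free energy asymptotics to [17]. The new step is to derive these models from a scalar observation sequence and to transfer their infinite-time exponents with the signature held fixed. In Theorem 9 the shared observations contribute an additional term at leading order.

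**Paper outline.** Sections II and III contain the model and the tools. Section IV gives the reduction, and Section V states the main results. Sections VI and VII prove them, Section VIII evaluates the formulas, and Section IX concludes. The remaining proofs are in the Appendix.

**Notation.** $\mathsf P$ and $\mathsf E$ refer to the hidden timing. $\mathbb E_0$ and $\mathbb E_1$ are expectations under the two hypotheses with the signature fixed. $\mathbb E_a$ averages over a random signature, and $\mathbb E=\mathbb E_a\mathbb E_0$. $\mathbf E$ averages over the noise of a limiting model. We write $\psi=\Gamma'/\Gamma$, and $\Rightarrow$ for convergence in law. Constants $C,C'>0$ do not depend on $\rho$.

## II. Problem setup

The detector knows a signature $a=(a_1,a_2,\dots)$ with $|a_m|\le A$. Phase $m$ has level $a_m$ and duration $D_m$. The durations are i.i.d. with law $p$ on $\{0,\dots,\Delta\}$, mean $\bar d>0$ and variance $v$. Put $T_m=D_1+\dots+D_m$, and let $S_k=m$ when $T_{m-1}<k\le T_m$. The model of [1] with equal duration laws is $a=(\mu_1,\mu_2,\mu_1,\mu_2,\dots)$.

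**Hypothesis testing problem.** We divide the observations by the noise standard deviation $\sigma$ and put $\rho=\sigma^{-2}$. With $\xi_k$ i.i.d. standard Gaussian,
$$\mathcal H_0:\ X_k=\xi_k,\qquad \mathcal H_1:\ X_k=\sqrt\rho\,a_{S_k}+\xi_k,\qquad k=1,\dots,t .$$
The likelihood ratio of $X^t=(X_1,\dots,X_t)$ is
$$L_t=\mathsf E\exp\sum_{k\le t}\Big(\sqrt\rho\,a_{S_k}X_k-\tfrac\rho2a_{S_k}^2\Big).$$

**Error exponents.** Let $P^\alpha_{\mathrm{miss},t}$ be the least miss probability at false alarm level $\alpha\in(0,1)$. The Neyman–Pearson exponent and the Chernoff function at time $t$ are
$$\zeta_t=-\tfrac1t\log P^\alpha_{\mathrm{miss},t},\qquad \Lambda_t(s)=\tfrac1t\log\mathbb E_0L_t^s,\quad 0<s<1 .$$
We always let $t\to\infty$ first. A statement such as $\zeta=g(\rho)+o(\rho)$ means that both $\liminf_t\zeta_t$ and $\limsup_t\zeta_t$ have this form as $\rho\to0$. For a random signature, "almost surely" means that for each $\rho$ this holds with probability one, with a deterministic error bound.

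**Rare slips.** Fix an integer $d_0\ge1$, a number $\nu>0$, and a law $q$ on finitely many nonzero integers $i\ge-d_0$. In the *rare slip regime*,
$$p_{d_0}=1-\epsilon,\qquad p_{d_0+i}=\epsilon q_i,\qquad \epsilon=\nu d_0\rho. \tag{1}$$
Thus $\nu$ is the number of slips per $1/\rho$ samples. The nominal waveform is $b_k=a_{\lceil k/d_0\rceil}$.

**Definition 1.** The sequence $b$ *has autocorrelation* $c$, with $c(-h)=c(h)$, if for every $h\ge0$
$$\lim_{l\to\infty}\limsup_{t\to\infty}\frac1t\sum_{k\le t}\mathrm{dev}_{l,h}(k)=0,\qquad \mathrm{dev}_{l,h}(k)=\Big|\frac1l\sum_{i=k}^{k+l-1}b_ib_{i+h}-c(h)\Big| .$$

Periodic sequences and almost all realizations of bounded stationary ergodic processes have this property. The function $c$ is positive semidefinite.

## III. Preliminaries

### A. Two reductions

The next two lemmas hold for every signature and are proved in the Appendix.

**Lemma 2.** We have $\zeta_t+\frac1t\mathbb E_0\log L_t\to0$, and
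$$0\le\Lambda_t(s)-\tfrac st\,\mathbb E_0\log L_t\le s^2A^2\rho/2. \tag{2}$$

Group the phases into blocks of $n$, and put $\pi(x)=\mathsf P(T_n=x)$. Let $Z_j(x)$ be the likelihood ratio of the samples of block $j$, given that the block lasts $x$ samples.

**Lemma 3.** (a) Let $\Phi(Z)$ be either $\log\mathbb E_0Z^s$ or $s\,\mathbb E_0\log Z$. If $\mathcal X$ is a set of possible block lengths and $J\min\mathcal X\ge t$, then
$$\Phi(L_t)\ge\sum_{j\le J}\Big(s\log\pi(\mathcal X)+\sum_{x\in\mathcal X}\pi(x\mid\mathcal X)\,\Phi(Z_j(x))\Big).$$
(b) For $J=\lfloor(1-\rho^{1/4})t/(\bar dn)\rfloor$,
$$\mathbb E_0L_t^s\le e^{-s\sqrt\rho\,t/C}+\prod_{j\le J}\sum_x\pi(x)^s\,\mathbb E_0Z_j(x)^s .$$

### B. Two solvable polymers

For independent standard Brownian motions $\tilde W_l$, the O'Connell–Yor partition function is
$$\mathcal O_\tau(i)=\int_{0=r_0<r_1<\dots<r_{i+1}=\tau}\exp\Big(\sum_{l=0}^i\big[\tilde W_l(r_{l+1})-\tilde W_l(r_l)\big]\Big)\,dr_1\cdots dr_i .$$
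Put $\Psi_s(\theta)=\log\Gamma(\theta+s)-\log\Gamma(\theta)$. For $s>0$ this is an increasing concave bijection from $(0,\infty)$ to $\mathbb R$.

**Lemma 4** (Janjigian [12]). For all $s,y,\tau>0$,
$$\lim_{k\to\infty}\tfrac1k\log\mathbf E\,\mathcal O_{k\tau}(\lfloor ky\rfloor)^s=\min_{\theta>0}\big\{\tau(s^2/2+s\theta)-y\Psi_s(\theta)\big\}.$$

Next, let $\mathcal W$ be space-time white noise and let $\mathcal Z(r,y;r',y')$ be the fundamental solution of $\partial_r\mathcal Z=\frac12\partial_y^2\mathcal Z+\mathcal Z\mathcal W$. With $G_r$ the heat kernel, put $\hat{\mathcal Z}=\mathcal Z/G_{r'-r}(y'-y)$ and $Y_\tau=\hat{\mathcal Z}(0,0;\tau,0)$.

**Lemma 5** (known properties).

(a) [18], [19] $\mathcal Z$ is positive and continuous, satisfies the Chapman–Kolmogorov equation, and depends only on the noise in $[r,r']$. The law of the process $\hat{\mathcal Z}(r,\cdot\,;r',\cdot)$ depends only on $r'-r$ and is invariant under separate translations of its two arguments.

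(b) [18] The $j$-th chaos kernel of $\hat{\mathcal Z}(0,0;\tau,y)$ is the joint density $Q_j$, at times $r_1<\dots<r_j$, of a Brownian bridge $B$ from $0$ to $y$. Consequently, for continuous compactly supported $\phi$,
$$\mathbf EY_\tau^2=1+\sum_{j\ge1}\int Q_j^2<\infty,\qquad \mathbf E\big[\hat{\mathcal Z}\,e^{\mathcal W(\phi)-\|\phi\|^2/2}\big]=\mathsf E\,e^{\int\phi(r,B_r)dr}.$$

(c) [14] For $s>0$, $\tau^{-1}\log\mathbf EY_\tau^s\to(s^3-s)/24$.

(d) The lower tail bound of [15] gives $\mathbf E\log Y_\tau\ge-\tau/24-C\tau^{1/3}$ for $\tau\ge2$.

## IV. The limiting Lyapunov exponent

Let $N$ be a compound Poisson process with rate $\nu$ and jump law $q$. Let $W_i$, $i\in\mathbb Z$, be jointly Gaussian Brownian motions with $\mathbf EW_i(r)W_j(r')=c(i-j)\min(r,r')$. Define
$$\mathcal U_\tau(i)=\mathsf E\Big[\exp\Big(\int_0^\tau dW_{N(r)}(r)-\frac{c(0)\tau}2\Big);\,N(\tau)=i\Big],\qquad \mathcal U_\tau=\sum_i\mathcal U_\tau(i).$$

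**Theorem 6.** Assume (1), and let $b$ have autocorrelation $c$. The limits
$$\lambda(s)=\lim_{\tau\to\infty}\tfrac1\tau\log\mathbf E\,\mathcal U_\tau^s\quad(0<s<1),\qquad \lambda_0=\lim_{\tau\to\infty}\tfrac1\tau\mathbf E\log\mathcal U_\tau=\lim_{s\downarrow0}\frac{\lambda(s)}s$$
exist, and
$$\Lambda(s)=\rho\lambda(s)+o(\rho),\qquad \zeta=-\rho\lambda_0+o(\rho).$$

**Proof intuition.** Between slips, the signal is a delayed copy of $b$. Correlating the data with $b$ at delay $i$ produces the Brownian motion $W_i$, and the accumulated delay becomes $N$. This describes one block of $\tau/\rho$ samples. Lemma 3 then joins the blocks at a cost that is negligible for large $\tau$. The proof is in the Appendix.

## V. Main results

### A. Rare slips

We call $c$ *two-valued with period* $M\in\{2,3,\dots,\infty\}$ if
$$c(h)=c_0+c_1\,1\{h\equiv0\bmod M\},\qquad c_1>0,$$
where for $M=\infty$ the indicator is that of $h=0$. Every nonconstant signature of period 2 or 3 is of this kind, as is every maximal-length shift register sequence. Almost every bounded nonconstant i.i.d. sequence is of this kind with $M=\infty$.

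For $z>0$ define
$$\Theta_M(z)=\frac{\int\theta\,\Gamma(\theta)^Mz^{-M\theta}\,d\theta}{\int\Gamma(\theta)^Mz^{-M\theta}\,d\theta}\quad(M<\infty),\qquad \Theta_\infty(z)=\psi^{-1}(\log z),$$
with the integrals taken along the line $\operatorname{Re}\theta=1$.

**Theorem 7.** Assume (1) with $d_0=1$ and with $q$ concentrated on $+1$ or on $-1$. Let the signature have a two-valued autocorrelation with period $M$, and put $z=\nu/c_1$. Then
$$\zeta=\rho\Big(\frac{c(0)}2+\nu-c_1\Theta_M(z)\Big)+o(\rho). \tag{3}$$
If $M=\infty$, then also
$$\Lambda(s)=\rho\Big(\frac{c(0)}2(s^2-s)-s\nu+sc_1\theta_s\Big)+o(\rho), \tag{4}$$
where $\theta_s>0$ solves $\Gamma(\theta_s+s)/\Gamma(\theta_s)=z^s$.

**Special case of two states.** In terms of modified Bessel functions, $\Theta_2(z)=zK_1(2z)/K_0(2z)$. Take the model of [1] with $\Delta=2$ and both duration laws equal to $(1-\epsilon,\epsilon)$. As $\sigma\to\infty$ with $\epsilon\sigma^2$ fixed,
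$$\zeta=\frac{\mu_1^2+\mu_2^2}{4\sigma^2}-\epsilon\Big(\frac{K_1(x)}{K_0(x)}-1\Big)+o(\sigma^{-2}),\qquad x=\frac{4\epsilon\sigma^2}{(\mu_2-\mu_1)^2}. \tag{5}$$
This Bessel ratio is familiar from continuum limits of $2\times2$ random matrix products [20].

For $\mu_1=0$, the bound of [1] vanishes in this regime, because the duration entropy, of order $\epsilon\log(1/\epsilon)$, exceeds the SNR. Since $1<K_1(x)/K_0(x)<1+1/(2x)$, the leading term of (5) lies between $\mu_2^2/(8\sigma^2)$ and $\mu_2^2/(4\sigma^2)$. The entropy condition of [1] is therefore not a detectability threshold.

**Corollary 8.** Take the durations of Theorem 7, and let the levels be i.i.d., bounded, centered and of unit variance. Under $\mathcal H_1$, the information rate $t^{-1}I(a;X^t)$ equals
$$\frac\rho2-\epsilon\big(\psi(1+\nu)-\log\nu\big)+o(\rho),\qquad \nu=\epsilon/\rho .$$

The second term is the price of synchronization on a weak Gaussian channel with rare deletions or rare duplications.

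### B. Fixed duration law

Put
$$\omega_h=\frac{\mathsf E(D_1-|h|)_+}{\bar d},\qquad \gamma=\sum_{h\in\mathbb Z}\omega_h^2,\qquad \kappa=\frac{\bar d^{\,3}}v .$$
The law $p$ has *span one* if the differences of its support points have greatest common divisor 1.

**Theorem 9.** Fix $p$ of span one. Let the levels be i.i.d., bounded, centered and of unit variance. Then, almost surely,
$$\zeta=\Big(\frac\gamma4+\frac\kappa{24}\Big)\rho^2+o(\rho^2),$$
and, for each $s\in(0,1)$,
$$\Lambda(s)=\Big(\frac\gamma4(s^2-s)+\frac\kappa{24}(s^3-s)\Big)\rho^2+o(\rho^2).$$

With known timing the exponent would be $\rho/2$. Any fixed jitter of span one thus changes its order, but does not make it vanish. In the proof, the term in $\gamma$ comes from a quadratic statistic that ignores the signature. The term in $\kappa$ comes from correlating with the signature at all plausible delays.

## VI. Proof of Theorem 7

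Since $c$ is even, we may assume that the slips are $+1$. By Theorem 6, it suffices to compute $\lambda(s)$ or $\lambda_0$.

**Infinite period.** Here $c_0\ge0$, and $W_i=\sqrt{c_0}\,\tilde W_*+\sqrt{c_1}\,\tilde W_i$ with independent standard Brownian motions. Integrating over the jump times and rescaling time gives
$$\mathbf E\,\mathcal U_\tau(i)^s=e^{\tau(c_0s^2/2-sc(0)/2-s\nu)}\,z^{is}\,\mathbf E\,\mathcal O_{c_1\tau}(i)^s. \tag{6}$$
Restricting the integral that defines $\mathcal O_{k\tau}(ki)$ to $i$ jumps in each interval of length $\tau$ shows that $(\mathbf E\,\mathcal O_\tau(i)^s)^k\le\mathbf E\,\mathcal O_{k\tau}(ki)^s$. Lemma 4 therefore yields
$$\mathbf E\,\mathcal O_\tau(i)^s\le\exp\big(\tau(s^2/2+s\theta)-i\Psi_s(\theta)\big)\qquad(s,\theta>0). \tag{7}$$
The case $i=0$ is immediate.

For $\theta>\theta_s$ we have $\Psi_s(\theta)>s\log z$. Hence
$$\sum_iz^{is}\,\mathbf E\,\mathcal O_{c_1\tau}(i)^s\le C_\theta\,e^{c_1\tau(s^2/2+s\theta)}.$$
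Conversely, take $i=\lfloor c_1\tau/\Psi_s'(\theta_s)\rfloor$. The convex function minimized in Lemma 4 is then stationary at $\theta_s$. This single term of the sum therefore grows at rate $c_1(s^2/2+s\theta_s)$.

Now $\mathbf E\,\mathcal U_\tau^s$ lies between the maximum and the sum of the quantities (6). Letting $\theta\downarrow\theta_s$ proves (4). Since $\psi(\theta_s)\le\log z\le\psi(\theta_s+s)$, we have $\theta_s\to\psi^{-1}(\log z)$ as $s\downarrow0$. This proves (3).

**Finite period.** Now $W_{i+M}=W_i$. The sums $\mathcal V_i=\sum_{i'\equiv i}\mathcal U_\tau(i')$, $i\in\mathbb Z/M\mathbb Z$, solve
$$d\mathcal V_i=\nu(\mathcal V_{i-1}-\mathcal V_i)\,d\tau+\mathcal V_i\,dW_i. \tag{8}$$
For a positive solution put $y_i=\log(\mathcal V_i/\mathcal V_{i-1})$. Then
$$d\log\mathcal V_i=\big(\nu e^{-y_i}-\nu-c(0)/2\big)d\tau+dW_i. \tag{9}$$
The process $y$ is a nonexplosive diffusion on the hyperplane $\sum y_i=0$. Let $\nabla_i=\partial_{y_i}-\partial_{y_{i+1}}$. Because $\sum_i\nabla_i=0$, its generator is $\sum_i(\frac{c_1}2\nabla_i^2+\nu e^{-y_i}\nabla_i)$.

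This is the periodic O'Connell–Yor system, whose invariant law is known (see [21]). We verify it for completeness. With $\Omega=z\sum_ie^{-y_i}$,
$$\nu e^{-y_i}=-\tfrac{c_1}2\nabla_i\Omega+\beta_i,\qquad \beta_i=\tfrac\nu2\big(e^{-y_i}+e^{-y_{i+1}}\big).$$
Both $\sum_i\nabla_i\beta_i$ and $\sum_i\beta_i\nabla_i\Omega$ telescope to zero. Thus the adjoint generator annihilates $e^{-\Omega}$, which decays doubly exponentially on the hyperplane. By [22, Theorem 4.9.17], its normalization is invariant.

Start (8) with $\mathcal V_0=1$ and with $y$ drawn from this law. By (9) and stationarity,
$$\mathbf E\log\sum_i\mathcal V_i(\tau)=\tau\big(\nu\,\mathbf Ee^{-y_0}-\nu-c(0)/2\big)+\text{const}.$$
By linearity, $\sum_i\mathcal V_i(\tau)=\sum_i\mathcal V_i(0)\,\mathcal U^{(i)}_\tau$, where each $\mathcal U^{(i)}_\tau$ has the law of $\mathcal U_\tau$ and is independent of the initial values. The left side therefore lies between $\mathbf E\log\mathcal U_\tau$ and $s^{-1}\log(C\,\mathbf E\,\mathcal U_\tau^s)$. It follows that $\lambda_0=\nu\,\mathbf Ee^{-y_0}-\nu-c(0)/2$.

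Finally, $\int e^{-\theta y-ze^{-y}}dy=\Gamma(\theta)z^{-\theta}$. By Fourier inversion, the integral of $e^{-\Omega}$ over the hyperplane is a constant times $\int\Gamma(\theta)^Mz^{-M\theta}d\theta$. Differentiating its logarithm in $z$ gives $z\,\mathbf Ee^{-y_0}=\Theta_M(z)$, which proves (3). For $M=2$ the integral is proportional to $K_0(2z)$. ∎

## VII. Proof of Theorem 9

**Scaling.** Put
$$n_0=\frac v{\rho^2\bar d^{\,4}},\qquad w=\frac v{\rho\bar d^{\,2}},\qquad u=\frac\gamma{2\kappa}.$$
Then
$$w^2=vn_0,\qquad \rho\bar d^{\,2}n_0=w,\qquad \rho^2\bar dn_0=1/\kappa. \tag{10}$$
Fix $\tau\ge2$ and use blocks of $n=\lfloor\tau n_0\rfloor$ phases. The rescaled clock is $B^\rho_r=(T_m-\bar dm)/w$ with $m=\lfloor rn_0\rfloor$. We let $t\to\infty$, then $\rho\to0$, and finally $\tau\to\infty$.

**The limiting experiment.** Let $W'$ be a standard Brownian motion independent of $\mathcal W$, and put
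$$\mathcal E_{r,r'}=e^{\sqrt u(W'(r')-W'(r))-u(r'-r)/2},\qquad \ell=\mathcal E_{0,\tau}\,\hat{\mathcal Z}(0,0;\tau,y).$$
The law of $\ell$ does not depend on $y$. For a test pair $f=(\phi,\chi)$, with $\phi\in C_c((0,\tau)\times\mathbb R)$ and $\chi\in C_c(0,\tau)$, define
$$U(f)=\mathcal W(\phi)+\int\chi\,dW',\qquad h_B(f)=\int\phi(r,B_r)\,dr+\sqrt u\int\chi .$$
We write $U$ and $h_B$ for the vectors obtained from any finite list of test pairs. For bounded $F$,
$$\mathbf E[\ell F(U)]=\mathbf E\,\mathsf E\,F(U+h_B), \tag{11}$$
where $B$ is an independent bridge from $0$ to $y$. Indeed, by Lemma 5(b), the two sides define measures with the same Laplace transform.

**Statistics.** The discrete counterpart of $U(f)$ is
$$U^\rho(f)=\sum_k\eta_kX_k+\sum_{k,l}\Xi_{kl}\big(X_kX_l-1_{\{k=l\}}\big),$$
where
$$\eta_k=\frac1{\sqrt{n_0w}}\sum_m\phi\Big(\frac m{n_0},\frac{k-\bar dm}w\Big)a_m,\qquad \Xi_{kl}=\frac\rho{2\sqrt u}\,\chi\Big(\frac{k+l}{2\bar dn_0}\Big)\omega_{k-l}.$$
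For small $\rho$, it involves only the first $n$ levels and the samples in $[\delta n_0,\bar dn-\delta n_0]$, for some $\delta=\delta(f)>0$.

We call the clock *free* if it starts from an integer $T_0$ with $T_0/w\to y_0$. We call it *pinned* if it starts from $0$ and is conditioned on $T_n=x$, with $(x-\bar dn)/w\to y$. Its limit $B$ is, respectively, a Brownian motion from $y_0$ or a bridge from $0$ to $y$. The next two lemmas are proved in the Appendix.

**Lemma 10.** (a) Under $\mathcal H_0$, the conditional law of $U^\rho$ given $a$ converges in probability to the law of $U$.

(b) Under $\mathcal H_1$, averaged over $a$, with a free or pinned clock, $(U^\rho,B^\rho)\Rightarrow(U+h_B,B)$, where $U$ and $B$ are independent.

**Lemma 11.** For two independent pinned clocks $S,S'$, let $H=\sum_{k\le x}a_{S_k}a_{S'_k}$. Then $\mathbb E_a\mathsf Ee^{\rho H}\to\mathbf E\ell^2$, and $\mathbb E_a\mathsf Ee^{4\rho H}$ is bounded.

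These lemmas show that the statistics $U^\rho$ capture the whole likelihood ratio of a block. We use a second moment argument in the manner of [23], [24], followed by the lower tail argument of [25].

**Lemma 12.** Uniformly over $|x-\bar dn|\le w$,
$$\mathbb E\log Z_1(x)\to\mathbf E\log\ell,\qquad \mathbb E_a\log\mathbb E_0Z_1(x)^s\to\log\mathbf E\ell^s .$$

*Proof.* Passing to subsequences, assume $(x-\bar dn)/w\to y$. Write $Z=Z_1(x)$, and note that $\mathbb E_0Z^2=\mathsf Ee^{\rho H}$. For bounded continuous $F\ge0$, Lemmas 10 and 11 and (11) give
$$\mathbb E\big(Z-F(U^\rho)\big)^2\to\mathbf E\ell^2-2\mathbf E[\ell F(U)]+\mathbf EF(U)^2=\mathbf E\big(\ell-F(U)\big)^2 .$$
The variables $U(f)$ generate the limiting noise, so the right side can be made arbitrarily small. Hence $Z\Rightarrow\ell$. By Lemma 10(a) and $|Z^s-F^s|\le|Z-F|^s$, also $\mathbb E_0Z^s\to\mathbf E\ell^s$ in probability.

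It remains to prove uniform integrability. Fix $a$ and put $\mathsf M=\mathsf Ee^{2\rho H}\ge1$. Both $\mathbb E_0Z^2$ and $\mathbb E_0|\nabla Z|^2=\mathsf E[\rho He^{\rho H}]$ are at most $\mathsf M$. By the Paley–Zygmund and Markov inequalities, the set
$$\mathcal A=\{Z\ge1/2,\ |\nabla\log Z|\le6\mathsf M\}$$
has null probability at least $1/(8\mathsf M)$.

Since $\log Z$ is convex in $X$, we have $\log Z\ge-\log2-6\mathsf M\operatorname{dist}(X,\mathcal A)$. Gaussian concentration gives $\mathbb E_0\operatorname{dist}(X,\mathcal A)^2\le C(1+\log\mathsf M)$. Therefore
$$\mathbb E(\log Z)_-^{3/2}\le C\,\mathbb E_a\mathsf M^2\le C\,\mathbb E_a\mathsf Ee^{4\rho H}\le C'.$$
Together with $\mathbb E_0Z=1$ and $-s\,\mathbb E_0(\log Z)_-\le\log\mathbb E_0Z^s\le0$, this gives both limits. ∎

**Converse.** Apply Lemma 3(a) with $\mathcal X=\{x:|x-\bar dn|\le w\}$ and $J=\lceil t/(\bar dn-w)\rceil$. For fixed $\rho$, the summands are bounded i.i.d. functions of disjoint parts of $a$. By (10), $\lim_tJ/t=(1+o(1))\kappa\rho^2/\tau$. The strong law of large numbers and Lemma 12 give, almost surely,
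$$\liminf_t\frac{\Phi(L_t)}t\ge\frac{\kappa\rho^2}\tau\Big(s\log\int_{-1}^1G_\tau+\Phi(\ell)+o(1)\Big).$$
The first term in the bracket is $O(\log\tau)$. Moreover,
$$\log\mathbf E\ell^s=\frac{u\tau}2(s^2-s)+\log\mathbf EY_\tau^s,\qquad \mathbf E\log\ell=-\frac{u\tau}2+\mathbf E\log Y_\tau .$$
Let $\tau\to\infty$, and use Lemma 5(c,d), Lemma 2 and $\kappa u=\gamma/2$. This gives the required lower bound on $\Lambda(s)$ and upper bound on $\zeta$.

**Achievability: division into cells.** We use fractional moments with a change of measure, as in [26]. For each $j$, divide the integers into cells with left endpoints $o_{j,I}=\lfloor\bar djn+Iw\rfloor$, $I\in\mathbb Z$. Let $I_j$ index the cell containing $T_{jn}$, and put $i_j=I_j-I_{j-1}$.

Take $J$ as in Lemma 3(b), and write $L_t=\sum_{\mathbf i}L_{\mathbf i}$ according to $\mathbf i=(i_1,\dots,i_J)$. Consider the sequences whose last cell extends beyond $t$. By the inequalities of Hoeffding and Jensen, their total has $s$-th moment at most $e^{-s\sqrt\rho\,t/C}$ for large $t$. Below, $\mathbf i$ is any other sequence of positive probability.

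For $|i|\le\tau^2$, let $F_i$ be a continuous function of finitely many statistics, bounded above and away from zero. For $|i|>\tau^2$, put $F_i=1$. Let $g=\prod_jF_{i_j}(U^{\rho,j})$, where $U^{\rho,j}$ is $U^\rho$ with its origin moved to level $(j-1)n$ and sample $o_{j-1,I_{j-1}}$. Hölder's inequality gives
$$\mathbb EL_{\mathbf i}^s\le\big(\mathbb Eg^{-s/(1-s)}\big)^{1-s}\big(\mathbb E[gL_{\mathbf i}]\big)^s. \tag{12}$$

Recall that $w=o(n_0)$. For every timing consistent with $\mathbf i$, the $j$-th factor of $g$ therefore uses only levels and samples of block $j$. The factors are thus independent under $\mathbb E$. Under $\mathcal H_1$, averaged over $a$, they are independent given the timing.

Let $E_{0,i}=\mathbb EF_i(U^\rho)^{-s/(1-s)}$. Let $E_{1,i}$ be the supremum of
$$\mathbb E_a\mathbb E_1\big[F_i(U^{\rho,j})\,1_{\{i_j=i\}}\,\big|\,T_{(j-1)n}\big]$$
over $j$ and over the starting point. The Markov property bounds (12) by $\prod_jE_{0,i_j}^{1-s}E_{1,i_j}^s$. Summing over $\mathbf i$,
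$$\mathbb EL_t^s\le e^{-s\sqrt\rho\,t/C}+\Big(\sum_iE_{0,i}^{1-s}E_{1,i}^s\Big)^J. \tag{13}$$
In the rest of the proof, constants are also independent of $\tau$. For $|i|>\tau^2$, Hoeffding's inequality gives $E_{1,i}\le2e^{-i^2/(C\tau)}$. These terms add at most $Ce^{-\tau^3/C}$ to the sum in (13).

**Achievability: choice of $F_i$.** We use only test pairs supported in the time interval $(1,\tau)$. This lets the clock forget its position within the starting cell. Put $\bar G(y)=\sup_{y_0\in[0,1]}G_1(y-y_0)$ and
$$\mathcal Y_i=\mathcal E_{1,\tau}\int_{\mathbb R}\int_i^{i+1}\bar G(y)\,\mathcal Z(1,y;\tau,y')\,dy'\,dy .$$
Apply Lemma 10 along convergent sequences of starting points, and then (11) on $[1,\tau]$. This gives
$$\limsup_{\rho\to0}E_{0,i}^{1-s}E_{1,i}^s\le\big(\mathbf EF_i^{-s/(1-s)}\big)^{1-s}\big(\mathbf E[\mathcal Y_iF_i]\big)^s .$$
For $F_i=\mathcal Y_i^{s-1}$, the right side would equal $\mathbf E\mathcal Y_i^s$. Truncate this function to $[1/K,K]$ with $K$ large, and approximate it by a continuous function of finitely many statistics with the same bounds. By dominated convergence, we obtain an admissible $F_i$ for which the right side is at most $2\mathbf E\mathcal Y_i^s$.

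Let $\mathcal I=\int_0^1\!\int_0^1\hat{\mathcal Z}(1,y;\tau,y')\,dy'dy$. Split the $y$-integral in $\mathcal Y_i$ into unit intervals. Using $G_{\tau-1}\le1$, the decay of $\bar G$ and Lemma 5(a), we get
$$\mathbf E\mathcal Y_i^s\le Ce^{u\tau(s^2-s)/2}\,\mathbf E\mathcal I^s .$$
By the Chapman–Kolmogorov equation,
$$G_{\tau+1}(0)\,Y_{\tau+1}\ge\min_{[0,1]}\mathcal Z(0,0;1,\cdot)\ \cdot\ G_{\tau-1}(1)\,\mathcal I\ \cdot\ \min_{[0,1]}\mathcal Z(\tau,\cdot\,;\tau+1,0).$$
The three factors are independent. The two minima are positive, with laws that do not depend on $\tau$. Hence $\mathbf E\mathcal I^s\le C\,\mathbf EY_{\tau+1}^s$. For small $\rho$, the sum in (13) is therefore at most
$$C\tau^2e^{u\tau(s^2-s)/2}\,\mathbf EY_{\tau+1}^s+Ce^{-\tau^3/C}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\mathbb E_0L_t^s\le t^2\,\mathbb EL_t^s$ for all large $t$. We again have $\lim_tJ/t=(1+o(1))\kappa\rho^2/\tau$. Letting $\tau\to\infty$ and using Lemma 5(c) gives the required upper bound on $\Lambda(s)$.

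Finally, Lemma 2 gives $\zeta_t\ge-\Lambda_t(s)/s-o(1)$ as $t\to\infty$. Letting $s\downarrow0$ after $\rho\to0$ gives the lower bound on $\zeta$. ∎

## VIII. Numerical values

The table evaluates (3) for a white signature of unit power, that is, $M=\infty$, $c_0=0$ and $c_1=1$. Known timing would give $\zeta/\rho=0.5$.

| $\nu=\epsilon/\rho$ | 0.0146 | 0.1404 | 0.5615 | 1.5262 |
|---|---|---|---|---|
| limit of $\zeta/\rho$ | 0.2646 | 0.1404 | 0.0615 | 0.0262 |
| $1/(24\nu)$ | 2.86 | 0.297 | 0.0742 | 0.0273 |

One slip in about $70/\rho$ samples already removes nearly half of the exponent. For large $\nu$, formula (3) behaves like $\rho^2/(24\epsilon)$. This agrees with Theorem 9, since $\kappa\sim1/\epsilon$ as $\epsilon\to0$.

For durations uniform on $\{1,2,3\}$, as in the simulations of [1], we have $\gamma=14/9$ and $\kappa=12$. For the signatures of Theorem 9 this gives $\zeta=\frac89\rho^2+o(\rho^2)$.

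## IX. Conclusion

We evaluated the low-SNR error exponent for signals with random durations in two regimes. With rare slips, it is determined by the autocorrelation of the waveform and has a closed form under the assumptions of Theorem 7. With a fixed duration law and a centered i.i.d. signature, it is quadratic in the SNR and contains the KPZ constant $1/24$. The exponent at a fixed SNR remains open. So does a closed form for general autocorrelations or two-sided slips.

## Appendix

**Proof of Lemma 2.** The function $\log L_t$ is $A\sqrt{\rho t}$-Lipschitz in $X^t$. Jensen's inequality and Gaussian concentration give (2). Concentration also shows that $\log L_t$ is within $t^{2/3}$ of its mean $m_t$ with null probability $1-o(1)$.

Thresholding $\log L_t$ at $m_t+t^{2/3}$ therefore has vanishing false alarm probability, and miss probability at most $e^{m_t+t^{2/3}}$. Any test of level $\alpha$ has miss probability at least $(1-\alpha-o(1))e^{m_t-t^{2/3}}$. ∎

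**Proof of Lemma 3.** Given the block lengths $x_1,\dots,x_J$, the $Z_j(x_j)$ use disjoint samples and are independent under $\mathcal H_0$.

(a) Keep only timings with all $x_j\in\mathcal X$. For these, the conditional likelihood ratio of $X^t$ is $\mathbb E_0[\prod_jZ_j(x_j)\mid X^t]$. Apply Jensen's inequality to this conditional expectation and to the average over the $x_j$.

(b) Hoeffding's inequality gives $\mathsf P(T_{Jn}>t)\le e^{-\sqrt\rho\,t/C}$. By Jensen's inequality, these timings account for the first term. If $\sum x_j\le t$, the conditional likelihood ratio is $\prod_jZ_j(x_j)$ times an independent variable of mean one. Now use the subadditivity and concavity of $z\mapsto z^s$. ∎

**Proof of Theorem 6.** Fix $\tau$ and take $n=\lfloor\tau/(d_0\rho)\rfloor$.

*Step 1: most blocks are regular.* Let $\mathcal K_j=((j-1)d_0n,\,jd_0n]$ and
$$\delta_j=\rho\sum_{h\ge0}2^{-h}\max_{I\subset\mathcal K_j}\Big|\sum_{k\in I}\big(b_kb_{k+h}-c(h)\big)\Big|,$$
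where $I$ ranges over intervals. For every $l$, the maximum is at most $\sum_{k\in\mathcal K_j}\mathrm{dev}_{l,h}(k)+4A^2l$. Letting $\rho\to0$ and then $l\to\infty$ gives
$$\lim_{\rho\to0}\limsup_{J\to\infty}\frac1J\sum_{j\le J}\delta_j=0. \tag{14}$$

*Step 2: a regular block.* Let $\rho\to0$ along blocks with $\delta_j\to0$. Fix $i$ with $\mathsf P(N(\tau)=i)>0$, and put $x=d_0n+i$. We claim that
$$Z_j(x)\Rightarrow\mathcal U_\tau(i)/\mathsf P(N(\tau)=i). \tag{15}$$

The rescaled times and the sizes of the slips converge to those of $N$. The same holds conditionally on total delay $i$. Outside the slipping phases, the signal is $b$ shifted by the accumulated delay. For two independent timings, sum over the intervals on which both delays are constant. Since the number of slips is tight and $\delta_j\to0$,
$$\rho\sum_ka_{S_k}a_{S'_k}\Rightarrow\int_0^\tau c\big(N(r)-N'(r)\big)\,dr .$$
This holds jointly for all pairs among $K$ independent timings, including identical pairs.

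Given the $K$ timings, their log-likelihood ratios are jointly Gaussian, with law determined by these sums. The average $Z^{(K)}$ of the $K$ likelihood ratios therefore converges in law to its continuum analogue. Also
$$\mathsf E\,\mathbb E_0\big(Z_j(x)-Z^{(K)}\big)^2\le e^{A^2\rho x}/K,$$
and the same bound holds in the limit. Letting $K\to\infty$ proves (15). Second moments are bounded, so the $s$-th moments converge as well.

*Step 3: joining blocks.* With $l=\lceil|i|/\Delta\rceil$, both $\pi(d_0n+i)$ and $\mathsf P(N(\tau)=i)$ are at most $(\nu\tau)^l/l!$. This allows us to pass to the limit in the sum in Lemma 3(b).

In every block, $e^{-A^2\rho x/2}\le\mathbb E_0Z_j(x)^s\le1$. By (14), irregular blocks thus have a vanishing effect. Lemma 3, with $\mathcal X$ a single point in part (a), shows that all limit points of $\Lambda_t(s)/\rho$, as $t\to\infty$ and then $\rho\to0$, lie between
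$$\frac1\tau\log\max_i\mathbf E\,\mathcal U_\tau(i)^s\qquad\text{and}\qquad\frac1\tau\log\sum_i\mathbf E\,\mathcal U_\tau(i)^s .$$

The quantity $\tau^{-1}\log\mathbf E\,\mathcal U_\tau^s$ lies between the same bounds and is at least $-c(0)/2$. For large $\tau$, the terms with $|i|>\tau^2$ contribute at most $e^{-\tau^2}$ to the sum. The two bounds therefore differ by $O(\tau^{-1}\log\tau)$. Letting $\tau\to\infty$ proves the existence of $\lambda(s)$ and the formula for $\Lambda(s)$.

Inequality (2) also holds for $\mathcal U_\tau$, by the same concentration bound, with $t=\tau$ and $\rho=1$. Dividing both versions by $s$ and letting $s\downarrow0$ gives the statements about $\lambda_0$ and $\zeta$. ∎

**Proof of Corollary 8.** The mutual information equals $\mathbb E[L_t\log L_t]$ minus the divergence of the law of $X^t$, averaged over $a$, from the null law. Revealing the durations bounds this divergence by
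$$t\max_{d\le\Delta}\log\mathbb E_ae^{\rho da_1a_2}=O(\rho^2t).$$

For the lower bound, use $\mathbb E_0[L_t\log L_t]\ge-t\Lambda_t(s)/(1-s)\ge0$. Apply Fatou's lemma and (4), and let $s\uparrow1$. The resulting constant is $\lambda'(1)$. We have $\theta_1=\nu$, and differentiating $\Psi_s(\theta_s)=s\log\nu$ gives
$$\lambda'(1)=\tfrac12+\nu\big(\log\nu-\psi(1+\nu)\big).$$

For the upper bound, take $n=\lfloor\tau/\rho\rfloor$ and reveal the lengths of $J=\lceil(1+\rho^{1/4})t/(\bar dn)\rceil$ blocks. They cover $[1,t]$ except with exponentially small probability. Convexity and data processing give
$$\mathbb E[L_t\log L_t]\le J\sum_x\pi(x)\,\mathbb E[Z_1(x)\log Z_1(x)]+o(t).$$
Here $\delta_1\to0$ in probability, and the second moments of $Z_1(x)$ are uniformly bounded. By (15), the sum converges to the average of $\mathbf E[\hat{\mathcal U}_i\log\hat{\mathcal U}_i]$ over $i\sim\mathrm{Poisson}(\nu\tau)$, where $\hat{\mathcal U}_i=e^{-\tau/2}\,i!\,\tau^{-i}\mathcal O_\tau(i)$ has mean one.

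For $s>1$, bound each term by $(s-1)^{-1}\log\mathbf E\,\hat{\mathcal U}_i^s$. By (7) with $\theta=\nu$ and Stirling's formula, the average is at most
$$\tau\Big(\frac s2+\nu\,\frac{s\log\nu-\Psi_s(\nu)}{s-1}\Big)+o(\tau).$$
Letting $\tau\to\infty$ and then $s\downarrow1$ gives the same constant $\lambda'(1)$. ∎

**Facts about the clock.** The last two proofs use the following consequences of span one.

- By the local limit theorem, the pinning event has probability at least $1/(Cw)$. Either half of the pinned durations has a bounded density with respect to its free law. With Donsker's theorem, this gives $B^\rho\Rightarrow B$ for both types of clock.
- The residual times $T_{S_k}-k$ form a finite irreducible aperiodic Markov chain. In stationarity, $\mathsf P(S_k=S_{k+h})=\omega_h$.
- Ergodic averages of this chain, or of two independent copies, have exponentially small deviation probabilities. Their laws of large numbers therefore survive pinning.

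**Proof of Lemma 10.** By linearity it suffices to treat one test pair.

(a) A Riemann sum gives $\mathbb E_a|\eta|^2\to\|\phi\|^2$. There are $O(n_0)$ nonzero $\eta_k$, each with $\mathbb E_a\eta_k^4=O(n_0^{-2})$. They are independent at distances larger than $Cw$. Thus $\operatorname{Var}_a|\eta|^2=O(w/n_0)\to0$.

By (10), $2\|\Xi\|_{\rm HS}^2\to\|\chi\|^2$, while $\|\Xi\|_{\rm op}=O(\rho)$. Given $a$, the variance of $U^\rho(f)$ is $|\eta|^2+2\|\Xi\|^2_{\rm HS}$. Diagonalizing $\Xi$ bounds its cumulant of order $j\ge3$ by $C_j\|\Xi\|_{\rm op}^{j-2}$ times the variance. This proves (a).

(b) Let $\mathbf a_k=a_{S_k}$. Then $U^\rho(f)$ equals the same statistic computed from $\xi$, which is independent of the clock, plus
$$\sqrt\rho\,\langle\eta,\mathbf a\rangle+\rho\langle\mathbf a,\Xi\mathbf a\rangle+2\sqrt\rho\,\langle\Xi\mathbf a,\xi\rangle .$$
The third term is centered, with variance $O(\rho^3n_0)=O(\rho)$.

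Given the clock, the first two terms are quadratic forms in $a$. The variance of such a form is at most $C$ times the sum of its squared coefficients. The first has $O(n_0w)$ coefficients of size $O(\sqrt{\rho/(n_0w)})$. The second has $O(n_0)$ coefficients of size $O(\rho^2)$. Both variances are thus $O(\rho)$.

By (10), their conditional means are
$$\frac1{\bar dn_0}\sum_k\phi\Big(\frac{S_k}{n_0},\frac{k-\bar dS_k}w\Big)\qquad\text{and}\qquad\frac{\rho^2}{2\sqrt u}\sum_{k,l}\chi\Big(\frac{k+l}{2\bar dn_0}\Big)\omega_{k-l}1_{\{S_k=S_l\}} .$$
We have $S_k/n_0-k/(\bar dn_0)\to0$ uniformly, in probability, and $(k-\bar dS_k)/w=B^\rho_{S_k/n_0}+O(1/w)$. The first mean is therefore a Riemann sum converging to $\int\phi(r,B_r)dr$, jointly with the clock. By the law of large numbers, the second converges to $\frac\gamma{2\kappa\sqrt u}\int\chi=\sqrt u\int\chi$. ∎

**Proof of Lemma 11.** *Step 1: averaging over the signature.* Fix the two clocks and put
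$$R=\sum_{k\le x}1_{\{S_k=S'_k\}},\qquad V=\sum_{k,l\le x}1_{\{S_k=S_l,\ S'_k=S'_l\}} .$$
Then $\mathbb E_aH=R$. If $S_k\ne S'_k$, the $k$-th term of $H$ is correlated with the $l$-th only when $\{S_l,S'_l\}=\{S_k,S'_k\}$. Both clocks are nondecreasing, so the two indices cannot be interchanged. The terms with $S_k=S'_k$ contribute $O(R)$. Hence $\operatorname{Var}_aH=V+O(R)$.

We use the following bound [27, Theorem 9.1.7]. For a sum of $x$ variables bounded by $K$, with a dependency graph of maximal degree $d$, the $j$-th cumulant has modulus at most $2^{j-1}j^{j-2}x(d+1)^{j-1}K^j$. Here $K=A^2$, $d\le4\Delta$ and $\rho^3x=O(\rho)$. For fixed $\theta$, it follows that
$$\log\mathbb E_ae^{\theta\rho H}=\theta\rho R\,(1+O(\rho))+\tfrac12\theta^2\rho^2V+O(\rho), \tag{16}$$
uniformly in the clocks. The quantity $\rho^2V/2$ is bounded. By the law of large numbers, $V/x\to\gamma$, and so $\rho^2V/2\to u\tau$ in probability.

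*Step 2: integrability of $R$.* Write $R=\sum_mR_m$, where $R_m$ counts the $k$ with $S_k=S'_k=m$. Then $R_m\le\Delta\,1\{|T_{m-1}-T'_{m-1}|<\Delta\}$.

For free clocks and any starting points, the local limit theorem bounds the expected sum of these indicators over $l$ consecutive phases by $C\sqrt l$. By the Markov property, the $j$-th moment of that sum is at most $j!(C\sqrt l)^j$. Take $l=\lceil\delta n\rceil$, so that $\rho\sqrt l=O(\sqrt\delta)$. Two facts follow.

- For every $\theta$, $\mathsf Ee^{\theta\rho R}$ is bounded. To see this, choose $\delta$ small and apply the Markov property to successive windows.
- The maximum of $\rho\sum R_m$ over windows of $\delta n$ phases has fourth moment $O(\delta)$.

Both facts extend to pinned clocks. Treat the two halves separately, read the second half backwards, and use the bounded densities and the Cauchy–Schwarz inequality.

*Step 3: moments of $R$.* Expand $(\rho R)^j$ as a sum over $m_1,\dots,m_j$. By Step 2, tuples with two indices within $\delta n$ of each other, or one index within $\delta n$ of an end, contribute $O(\delta^{1/4})$ to the expectation. For the other tuples,
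$$\mathsf E\prod_iR_{m_i}=\sum_{k_1,\dots,k_j}\mathsf P(S_{k_i}=m_i\text{ for all }i)^2 .$$

The event $S_k=m$ means that $T_{m-1}=k-l$ and $D_m\ge l$ for some $l\ge1$. Also $\sum_{l\ge1}\mathsf P(D_m\ge l)=\bar d$ under the free law. The local limit theorem therefore gives, uniformly,
$$\mathsf P(S_{k_i}=m_i\text{ for all }i)=(\bar d/w)^j\big(Q_j+o(1)\big),$$
with $Q_j$ evaluated at times $m_i/n_0$ and positions $(k_i-\bar dm_i)/w$.

The sum of these probabilities over $k_1,\dots,k_j$ is at most $\Delta^j$, so the uniform error is negligible in the sum of squares. Since $\rho\bar d^{\,2}n_0/w=1$, taking Riemann sums and letting $\delta\to0$ gives
$$\mathsf E(\rho R)^j\to j!\int Q_j^2 .$$
By Step 2 and Lemma 5(b), $\mathsf Ee^{\rho R(1+O(\rho))}\to\mathbf EY_\tau^2$. Now (16) gives $\mathbb E_a\mathsf Ee^{\rho H}\to e^{u\tau}\mathbf EY_\tau^2=\mathbf E\ell^2$, as well as the bound for $\theta=4$. ∎
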